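# How Many Transmissions Reveal an Edge of a Diffusion Network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge of a diffusion network that never transmits cannot be inferred from infection times. We ask the converse question: how often can an edge transmit and still remain hidden? For $m\ge\log n$ cascades on an $n$-node network of bounded degree, the worst-case answer over incubation time densities is $\Theta(m^{1/3}\log^{2/3}n)$. Every edge that transmits more often can be recovered without reporting any false edge, and no estimator can do better. If each attempt to transmit succeeds with a fixed probability $\beta<1$, the optimal exponent among bounds polynomial in the degree drops from $1/3$ to $1/4$. For exponential and power-law incubation times, logarithmically many transmissions suffice.

Up to logarithmic factors and a polynomial in the degree, all of these bounds are attained by a single estimator that knows nothing about the incubation law. We assume no correlation decay, no incoherence, and nothing about where cascades start.

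## 1. Introduction

When news or a disease spreads through a network, we can often record when each node is infected, but rarely who infected it. Gomez-Rodriguez, Leskovec and Krause [2010] showed that the network can be reconstructed from such records. To measure how much data their algorithm NetInf needs, they introduced the set $E_\ell$ of edges that transmit at least $\ell$ contagions, and noted that edges outside $E_1$ are beyond reach. In their simulations, about two transmissions per edge were enough to recover most of the network. Neither the network structure nor the incubation model seemed to matter much.

Later theory has counted cascades, under conditions that make the whole network recoverable. This leaves open the question that the sets $E_\ell$ raise. Suppose that some edges are used often and others hardly at all. For which $\ell$ can we find every edge of $E_\ell$ while reporting only true edges?

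One might expect the answer to be logarithmic in the number $n$ of nodes. In general it grows with the number $m$ of cascades. Table I gives our results for networks of maximum degree $d$ and transmission probability $\beta$.

| Incubation law | Transmissions that suffice | Sharpness |
|---|---|---|
| Any | $m^{1/3}\log^{2/3}n$ | up to a constant, for $d=2$, $\beta=1$ |
| Any, with $\beta<1$ fixed | $m^{1/4}\log^{3/4}n$ | up to logarithms, for $d=O(\log m)$ |
| Any, with $\beta<1$ | $(1-\beta)^{-d}\log n$ | exponential growth in $d$ is necessary |
| Exponential or power law | $\log n$ | up to a constant, for exponential times, $d=2$, $\beta=1$ |

*Table I. Bounds for a known density and $m\ge\log n$, omitting factors polynomial in $d$. An unknown law costs a factor polynomial in $d$ and $\log(mn)$.*

**Our approach to counting hidden transmissions.** A transmission is hard to notice when its incubation time is improbably short, since the edge then added little to the risk of infection. If that time lies at quantile $b$ of its law, about $1/b$ such transmissions expose the edge.

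However, exchanging the last two incubation times of the infecting path does not change its arrival time. An edge can therefore stay hidden only if *both* times tend to be improbably short, which happens in about $mb^2$ cascades at most. The cube root comes from $\min(1/b,mb^2)\le m^{1/3}$. When $\beta<1$ we can exchange three times, and $\min(1/b,mb^3)\le m^{1/4}$.

The main work is to prove the $1/b$ claim for every network and every law. Other nodes may imitate the true parent, and the parent may have infected those nodes itself.

Section 2 states the problem and the results. Section 3 proves the upper bounds and Section 4 the lower bounds. Sections 5 and 6 discuss related work and limitations.

## 2. Edge recovery problem

### 2.1 Cascade transmission model

We use the model of Gomez-Rodriguez et al. [2010], in the shortest-path form of Abrahao et al. [2013]. The network $G=(V,E)$ is a directed graph on $n\ge2$ nodes, with in-degrees and out-degrees at most $d$, where $d\ge2$.

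In a cascade, each edge $e$ receives an independent *delay* $X_e\in(0,\infty]$. The function $F(y)=P(X_e\le y)$ is continuous and is the same for all edges. Its limit $\beta\in(0,1]$ is the probability that a delay is finite. A source is drawn independently from an arbitrary distribution on $V$, and the *hit time* $t_w$ is the distance from the source to $w$. Shortest paths of finite length are almost surely unique. The edge $(u,v)$ *transmits* if $t_u+X_{uv}=t_v<\infty$.

Write $\bar F=1-F$, and let $\Lambda=-\log\bar F$ be the cumulative hazard. For $0<b<\beta$ let $y_b=\min\{y:F(y)=b\}$. A delay can be generated as $y_U$ with $U$ uniform on $(0,1)$, where $y_U=\infty$ if $U\ge\beta$.

We say that $F$ has *decreasing hazard* if, for some $y_*\ge0$, the function $\Lambda$ vanishes on $[0,y_*]$ and is finite and concave on $[y_*,\infty)$. The exponential law and the power law with a lower cutoff have this property for every $\beta$. Indeed, if $F=\beta F_0$, the hazard rate of $F$ is that of $F_0$ times the nonincreasing function $\beta\bar F_0/(1-\beta+\beta\bar F_0)$.

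### 2.2 Problem statement

We observe the hit times of $m$ independent cascades. Let $E_\ell$ be the set of edges that transmit in at least $\ell$ of them.

**Problem 1.** *Find a set $\hat E$ with $E_\ell\subseteq\hat E\subseteq E$, for $\ell$ as small as possible.*

We say that such a set *recovers* $E_\ell$. For $\xi>0$, let $\Psi(\xi)$ be the smallest of the following quantities that apply:

- (a) $m^{1/3}\xi^{2/3}$, always;
- (b) $m^{1/4}\big(\xi/(1-\beta)\big)^{3/4}+\xi/(1-\beta)$, if $\beta<1$;
- (c) $(1-\beta)^{-d}\xi$, if $\beta<1$;
- (d) $\xi$, if $F$ has decreasing hazard.

Note that $\Psi(1)\ge1$ and that $\Psi(k\xi)\le k\Psi(\xi)$ for $k\ge1$. Throughout, $0<\delta\le1/3$, and $C$ and $c$ are positive absolute constants.

**Theorem 1.** *Suppose that $F$ has a known density, and let $L=\log(n/\delta)$. With probability at least $1-\delta$, an estimator that evaluates at most $n^{d+1}$ likelihoods recovers $E_\ell$ for*
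$$\ell=Cd^{10}\big(\Psi(L)+L\big).$$
*If $F$ has decreasing hazard, $\ell=Cd^7L$ suffices.*

**Theorem 2.** *There is an estimator that uses only the hit times, $d$ and $\delta$, and that for every continuous $F$ recovers $E_\ell$ with probability at least $1-\delta$, for*
$$\ell=Cd^{17}\log^5(mn/\delta)\,\Psi(1).$$

**Theorem 3.** *In each case below there is a law with a bounded density for which no estimator, even one that knows the law, recovers $E_\ell$ with probability $2/3$ for all networks and source distributions.*

1. *$\beta=1$, $d=2$, $n$ is large, $m\ge\log n$, and $\ell=c\,m^{1/3}\log^{2/3}n$. If $m\le n/10$, this holds even for uniformly random sources.*
2. *$\beta\in(0,1)$ is fixed, $m$ is large, $d$ and $n$ are suitable numbers of order $\beta^{-2}\log m$, and $\ell=c_\beta\,m^{1/4}/\log^{3/2}m$ for a constant $c_\beta>0$.*

## 3. Alternative formulation and two estimators

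We first replace the number of transmissions of an edge by a quantity $J$ that measures how visible the edge is. We then give two estimators that find every edge with large $J$.

### 3.1 An alternative formulation

Fix distinct nodes $u$ and $v$. Our tests for this pair use only $t_v$ and the infections that precede it. Deleting the edges out of $v$ changes neither of these, so we delete them in the analysis.

Let $S$ be the set of parents of $v$ and $Q$ the set of parents of $u$. We write $P'$ and $E'$ for probability and expectation restricted, without normalization, to the event that the source is neither $u$ nor $v$. On this event let $\sigma_w$ be the hit time of $w$ in $G-u$, and put
$$Z=\sigma_v,\qquad \zeta=\min_{x\in Q}\sigma_x .$$
Three facts follow from the definitions.

- **(F1)** $t_u=\min_{x\in Q}(\sigma_x+X_{xu})$ and $\zeta=\min_{x\in Q}t_x$. The vector $\sigma$, the delays into $u$ and the delays out of $u$ are independent.
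- **(F2)** If $w\ne u$ and $t_w\ne\sigma_w$, then the shortest path to $w$ uses an edge $(u,w')$, and $t_u+X_{uw'}\le t_w<\sigma_w$.
- **(F3)** Given the source and the delays not entering $v$, the event $\{Z>t\}$ equals $\bigcap_{w\in S\setminus\{u\}}\{X_{wv}>t-\sigma_w\}$. Conditionally on it, each delay into $v$ is at most $y_b$ with probability at most $b$.

Fix a parameter $0<\gamma\le1/(4d)$ and set
$$\theta=\gamma\beta,\qquad \theta'=\frac{\theta}{80d},\qquad q=y_\theta,\qquad q'=y_{\theta'},\qquad \lambda=\frac{\beta}{\theta'}=\frac{80d}{\gamma}.$$
Define
$$W(b)=P'(t_u\le\zeta+q',\ t_u+y_b<Z),\qquad J=\frac1\beta\sup_{0<b\le\theta}b^2W(b).$$
Thus $W(b)$ is the probability that $u$ is infected promptly and that a delay at quantile $b$ would beat every route to $v$ that avoids $u$.

We also use the function $r(a,b)=P'(\zeta+y_a+y_b<Z)$, which is symmetric and nonincreasing. Considering the delay into $u$ from the parent that attains $\zeta$ gives
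$$W(b)\ge\int_0^{\theta'}r(a,b)\,da. \tag{1}$$

The exchange argument shows that an edge with small $J$ rarely transmits.

**Proposition 1.** *Let $(u,v)\in E$ and $p=P'((u,v)\text{ transmits})$. If $mJ\le\xi$, then $mp\le7d^2\lambda^3\Psi(\xi)$. If moreover $F$ has decreasing hazard, then $mp\le2d\lambda\gamma^{-2}\xi$.*

*Proof.* Let $j=\xi/m$, so that $W(b)\le\beta j/b^2$ for $b\le\theta$. A transmission requires $\sigma_x+X_{xu}+X_{uv}<Z$ for some $x\in Q$. Since $r$ is nonincreasing, rescaling gives
$$p\le d\iint_{(0,\beta)^2}r\ \le\ d\lambda^2\iint_{(0,\theta')^2}r. \tag{2}$$

*Case (a).* For $h>0$, the square $(0,h)^2$ contributes at most $h^2$ to the last integral. By symmetry and (1), the rest contributes at most $2\int_h^\infty jb^{-2}\,db=2j/h$. Taking $h=j^{1/3}$ gives $p\le3d\lambda^2j^{2/3}$.

*Case (b).* Put $j'=j/(1-\beta)$. Fix $x\in Q$, and let $\rho$ be the hit times in $G-\{u,x\}$, all infinite if $x$ is the source. We claim that for $a,b\le\theta$,
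$$P'(\sigma_x+y_a+y_b<\rho_v)\le\frac{2\,r(a,b)}{1-\beta}. \tag{3}$$
The event on the left does not involve the delays out of $x$. As in (F3), it only imposes lower bounds on the delays into $v$. Conditionally on it, with probability at least $(1-\beta)(1-2d\theta)\ge(1-\beta)/2$, both of the following hold:

- the edge $(x,v)$ is absent or has infinite delay;
- every other edge of $G-u$ that leaves $x$ or enters $v$ has delay greater than $q$.

Every path from $x$ to $v$ in $G-u$ then has length greater than $2q$. Hence $Z>\sigma_x+y_a+y_b\ge\zeta+y_a+y_b$, which proves (3).

By (1) and (3), $x$ is the source with probability at most $2W(\theta)/((1-\beta)\theta')$. So infecting paths with two edges contribute at most
$$d\beta^2\cdot\frac{2W(\theta)}{(1-\beta)\theta'}\le2d\lambda^3j'$$
to $p$.

A longer path ends in $x',x,u,v$, and there are at most $d^2$ choices of $(x',x)$. Each choice contributes at most the integral over $(0,\beta)^3$ of the symmetric nonincreasing function
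$$r_3(a',a,b)=P'(\rho_{x'}+y_{a'}+y_a+y_b<\rho_v).$$
Since $\sigma_x\le\rho_{x'}+X_{x'x}$, inequality (3) gives $\int_0^\beta r_3(a',a,b)\,da'\le2r(a,b)/(1-\beta)$ for $a,b\le\theta$. Rescale to $(0,\theta')^3$ and split off the cube $(0,h)^3$ as before. The contribution is at most $\lambda^3(h^3+6j'/h)$, which equals $7\lambda^3j'^{3/4}$ for $h=j'^{1/4}$.

*Case (c).* All delays into $v$ are infinite with probability at least $(1-\beta)^d$, independently of $\zeta$. So $W(\theta)\ge\theta'(1-\beta)^dP'(\zeta<\infty)$ by (1). Then (2) gives
$$p\le d\beta^2P'(\zeta<\infty)\le d\lambda^3(1-\beta)^{-d}j.$$

*Case (d).* By concavity, $\Lambda$ increases by at most $\Lambda(q)$ on any interval of length at most $q-y_*$. Hence $r(a,\theta)\ge(1-\theta)^dr(a,b)\ge r(a,b)/2$ for $b\le\theta$. By (1) and (2),
$$p\le2d\lambda^2\theta'W(\theta)\le2d\lambda\gamma^{-2}j.\qquad\square$$

It remains to handle cascades that start at $u$. Following Abrahao et al. [2013], call the first two nodes of a cascade its *first edge*. This pair is always in $E$, and both of our estimators report all first edges.

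**Lemma 1.** *Fix $\xi>0$. With probability at least $1-\delta/2$, every edge with $mJ\le\xi$ either is a first edge or transmits fewer than*
$$14d^2\lambda^3\Psi(\xi)+3d\log(4n^2/\delta)$$
*times. For decreasing hazard, the first term can be replaced by $4d\lambda\gamma^{-2}\xi$.*

*Proof.* Let $p_0$ be $\beta$ times the probability that $u$ is the source, and let $L_0=\log(4n^2/\delta)$. By symmetry among the edges out of $u$, a cascade has first edge $(u,v)$ with probability at least $p_0/d$. So, except with probability $\delta/4$, every edge with $mp_0\ge dL_0$ is a first edge.

The number of transmissions of $(u,v)$ is binomial with mean at most $m(p+p_0)$. By the Chernoff bound, it reaches $2m(p+p_0)+L_0$ with probability at most $e^{-L_0}$. Take a union bound and apply Proposition 1. $\square$

**Choosing a scale.** For an edge with $J>0$, we now fix $b\in(0,\theta]$ with $b^2W(b)\ge\beta J/2$. Comparing $b$ with $b/2$ and with $\theta$ gives
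$$W(b/2)\le8W(b),\qquad d\theta'W(\theta)\le bW(b)/40. \tag{4}$$

### 3.2 Recovery when the incubation law is known

Let $f$ be the density of $F$, and take $\gamma=1/(4d)$. If the parent set of $v$ were $S'$, the density of $t_v$ given the other hit times would be
$$f_{S'}(t)=\sum_{w\in S'}f(t-t_w)\prod_{w'\in S'\setminus\{w\}}\bar F(t-t_{w'}).$$
The remaining mass is $f_{S'}(\infty)=(1-\beta)^{|\{w\in S':\,t_w<\infty\}|}$. Let $\mathcal L_v(S')$ be the product of $f_{S'}(t_v)$ over the cascades whose source is not $v$.

**Algorithm 1.** Put $T=4n^{d+2}/\delta$. Report all first edges, and every pair $(u,v)$ with
$$\max_{S'}\mathcal L_v(S')>T\max_{S'\not\ni u}\mathcal L_v(S'),$$
where $S'$ ranges over the subsets of $V\setminus\{v\}$ of size at most $d$.

We must show that no set of nodes can imitate $u$. The idea is to redraw the delays into $u$. For a short time this changes the true risk to $v$, but not the risk predicted by a set that omits $u$.

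**Proposition 2.** *Let $(u,v)\in E$ and $u\notin S'$. Then*
$$H^2:=E'\int\big(\sqrt{f_S}-\sqrt{f_{S'}}\big)^2\ \ge\ \frac{J}{400d},$$
*where the integral includes the mass at infinity.*

*Proof.* Assume $J>0$. Define
$$R(t)=\prod_{w\in S\setminus\{u\}}\bar F(t-\sigma_w),\qquad R'(t)=\prod_{w\in S'}\bar F(t-\sigma_w).$$
Then $R(t)$ is the probability that $Z>t$, given $(\sigma_w)_{w\ne u,v}$. Let
$$h(\alpha,\alpha')^2=(\sqrt\alpha-\sqrt{\alpha'})^2+(\sqrt{1-\alpha}-\sqrt{1-\alpha'})^2$$
be the squared Hellinger distance between two Bernoulli laws. Put
$$\Delta(s)=\sup_{t\le s+q}h\big(R(t)\bar F(t-s),\,R'(t)\big).$$

With probability at least $3/4$, independently of $\sigma$ and $t_u$, all delays out of $u$ other than $X_{uv}$ exceed $q$. By (F2), the survival functions of $f_S$ and $f_{S'}$ at any $t\le t_u+q$ are then $R(t)\bar F(t-t_u)$ and $R'(t)$. Coarsening cannot increase Hellinger distance, so $H^2\ge\frac34E'\Delta(t_u)^2$.

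Redraw the delays into $u$ to obtain a copy $t_u'$ of $t_u$, and let
$$\mathcal E=\{t_u\le\zeta+q'<\infty,\ \ t_u'>\zeta+q\}.$$
On $\mathcal E$ put $t=t_u+y_b$, $R=R(t)$ and $b'=F(t-t_u')\le b$. Both $R(1-b)$ and $R(1-b')$ lie in $[1-d\beta,R]$. The triangle inequality gives
$$\big(\Delta(t_u)+\Delta(t_u')\big)^2\ge h\big(R(1-b),R(1-b')\big)^2\ge\frac{R^2(b-b')^2}{4\min(R,d\beta)}\ge\frac{R(b-b')^2}{8d\beta}.$$
The last step holds because $R<1/2$ forces $d\beta>1/2$.

Given $\sigma$ with $\zeta<\infty$, we have $t_u'>\zeta+q$ with probability at least $1-d\theta$. Hence
$$\tfrac34W(b)\le E'[1_{\mathcal E}R]\le W(b).$$
On $\mathcal E$ we have $t-t_u'\le q'$, so
$$Rb'=\int_0^{\theta'}R(t)\,1\{t_u'+y_a\le t\}\,da\le\int_0^{\theta'}R(\zeta+q+y_a)\,da.$$
Given $\sigma$, the event $\mathcal E$ has probability at most $d\theta'$. So (1) and (4) give
$$E'[1_{\mathcal E}Rb']\le d\theta'W(\theta)\le bW(b)/40.$$

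It follows that $E'[1_{\mathcal E}R(b-b')]\ge bW(b)/2$. By Cauchy–Schwarz, $E'[1_{\mathcal E}R(b-b')^2]\ge b^2W(b)/4\ge\beta J/8$. Altogether,
$$H^2\ge\frac34\cdot\frac14\cdot\frac1{8d\beta}\cdot\frac{\beta J}8\ge\frac J{400d}.\qquad\square$$

*Proof of Theorem 1.* Each ratio $Y=\mathcal L_v(S')/\mathcal L_v(S)$ has mean at most one. By Markov's inequality, except with probability $\delta/4$, no ratio exceeds $T$. In that case no false edge is reported.

Let $\xi=1200d\log T=O(d^2L)$. If $(u,v)$ is an edge with $mJ>\xi$ and $u\notin S'$, then
$$E\sqrt Y\le(1-H^2/2)^m\le e^{-mJ/(800d)}\le T^{-3/2}.$$
Thus $P(Y\ge1/T)\le1/T$. By a union bound over the at most $n^{d+2}$ triples $(u,v,S')$, all such edges are reported, except with probability $\delta/4$. Lemma 1 with $\lambda=320d^2$ completes the proof. $\square$

### 3.3 Recovery when the incubation law is unknown

Without $F$ we cannot evaluate a likelihood. Instead we ask whether *any* additive hazard that omits $u$ predicts how often $v$ is infected in certain time windows. Set
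$$K=\log\frac{mn^2}\delta,\qquad \gamma=\frac{10^{-5}}{d^3K},\qquad \Gamma=\log\frac{8n^{d+4}(2m+1)^6}{\delta},\qquad B=16\,\Gamma dK.$$

**Probes.** A *probe* for $(u,v)$ is specified by a nonempty set $Q'\subseteq V\setminus\{u,v\}$ of size at most $d$, a node $x\in Q'\cup\{u\}$, and numbers $z_1,\dots,z_5\ge0$ with $z_1\le z_3$. In each cascade it is the function
$$\phi(t)=1\Big\{t_x+z_1\le\min_{w\in Q'}t_w+z_2,\ \ t_x+z_1\le t_u,\ \ t_x+z_3<t\le t_x+z_4,\ \ t_u+z_5<t\Big\}.$$
The last condition may be omitted, and we set $\phi(\infty)=0$. The value $\phi(t)$ is determined by the infections before time $t$.

Summing over the cascades whose source is neither $u$ nor $v$, define
$$N_\phi=\sum\phi(t_v),\qquad D_\phi(w,y)=\sum\phi(t_w+y)\,1\{t_w+y<t_v\}.$$

Given the other hit times, an edge $(w,v)$ transmits with delay in $dy$ with probability $dF(y)\prod_{w'\in S\setminus\{w\}}\bar F(t_w+y-t_{w'})$. Since $dF=\bar F\,d\Lambda$, this gives
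$$E'[\phi(t_v);\ (w,v)\text{ transmits}]=\int E'\big[\phi(t_w+y)1\{t_w+y<t_v\}\big]\,d\Lambda(y). \tag{5}$$
Let $\mu^*$ be the measure on pairs $(w,y)$ that places a copy of $d\Lambda$ on each $w\in S$. Summing (5) over $w$ gives $EN_\phi=\int ED_\phi\,d\mu^*$.

**Algorithm 2.**

1. Let $m'$ be the number of cascades that infect a second node. If $m'<2K/\gamma$, return the empty set. Otherwise let $\hat q$ be the $\lceil2d\gamma m'\rceil$-th smallest of these $m'$ second hit times.
2. Report $(u,v)$ if there is no nonnegative measure $\mu$ on $(V\setminus\{u,v\})\times(0,\infty)$ with total mass at most $dK$, with $\mu\{y\le\hat q\}\le8d^2\gamma$, and with
$$\Big|\sqrt{N_\phi}-\sqrt{\textstyle\int D_\phi\,d\mu}\Big|\le\sqrt B\quad\text{for every probe }\phi. \tag{6}$$
3. Report all first edges.

For a true edge, we refute every candidate $\mu$ with one combination of probes. It compares cascades in which $u$ is infected at a time $s$ with cascades in which $u$ is merely at risk at time $s$. The combination depends on $G$ and $F$, but it is used only in the analysis.

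**Proposition 3.** *Suppose that $\Lambda\le K$, $(u,v)\in E$ and $J>0$. There are $\Phi^+$ and $\Phi^-$, each a mixture of probes with deterministic nonnegative weights of total at most $2$, with the following properties. First,*
$$E'\Phi^\pm(t_v)\le32d\beta W(b). \tag{7}$$
*Second, put $\Phi=\Phi^+-\Phi^-$ and $g(w,y)=E'[\Phi(t_w+y)1\{t_w+y<t_v\}]$. Every measure $\mu$ on $(V\setminus\{u,v\})\times(0,\infty)$ with mass at most $dK$ and $\mu\{y\le q\}\le8d^2\gamma$ satisfies*
$$E'\Phi(t_v)-\int g\,d\mu\ \ge\ bW(b)/3. \tag{8}$$

*Proof.* *Step 1: construction.* Define random measures on the real line by
$$\kappa^+(A)=1\{t_u\in A,\ t_u\le\zeta+q'\},$$
$$\kappa^-(A)=\sum_{x\in Q}\int_0^{q'}1\{t_x+z\in A,\ t_x+z\le\min(\zeta+q',t_u)\}\,d\Lambda(z).$$
Both are carried by times $s\le\min(\zeta+q',t_u)$. The mass of $\kappa^-$ is at most $d\Lambda(q')\le2d\theta'$.

By (F2), we may replace $t_x$ by $\sigma_x$ in $\kappa^-$. So both measures depend only on $t_u$ and $(\sigma_x)_{x\in Q}$. The computation behind (5), applied at $u$, gives $E[\kappa^+\mid\sigma]=E[\kappa^-\mid\sigma]$. In particular,
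$$E'\int1\{s+y_{b/2}<Z\}\,\kappa^\pm(ds)=W(b/2). \tag{9}$$

Let $I(s)=(s+y_{b/2},\,s+y_b]$ and define
$$\Phi^\pm(t)=e^{\Lambda(t-t_u)}\int1\{t\in I(s)\}\,\kappa^\pm(ds).$$
Where this is nonzero, we have $t-t_u\le q$, and so
$$e^{\Lambda(t-t_u)}=1+\int_0^q1\{t_u+z_5<t\}\,de^{\Lambda(z_5)}\le\frac1{1-\theta}\le2 .$$
This expresses $\Phi^\pm$ as mixtures of probes of total weight at most $2$. The probes have $Q'=Q$, $z_2=q'$, $z_3=z_1+y_{b/2}$ and $z_4=z_1+y_b$. For $\Phi^+$ take $x=u$ and $z_1=0$. For $\Phi^-$ take $x\in Q$ and $z_1=z$.

Since $t_v\le Z$, (9) bounds both $E'\Phi^\pm(t_v)$ and $E'[\Phi^\pm(t_w+y)1\{t_w+y<t_v\}]$ by $2W(b/2)\le16W(b)$. The first bound proves (7) if $\beta>1/2$. If $\beta\le1/2$, then $\mu^*$ has mass at most $2d\beta$, and (7) follows from the second bound and (5).

By (5), the left side of (8) equals
$$E'[\Phi(t_v);\ (u,v)\text{ transmits}]+\int_{w\ne u}g\,d(\mu^*-\mu). \tag{10}$$

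*Step 2: the other nodes contribute little.* Fix $w\ne u,v$ and $y>0$, and let $t_v^0=\min(Z,t_u+X_{uv})$. Then
$$E'\big[\Phi(\sigma_w+y)1\{\sigma_w+y<t_v^0\}\big]=0. \tag{11}$$
Indeed, averaging over $X_{uv}$ cancels the factor $e^{\Lambda(t-t_u)}$, and conditioning on $\sigma$ then cancels $\kappa^+$ against $\kappa^-$.

Write $g(w,y)$ and (11) as expected integrals against $\kappa^+-\kappa^-$, and compare the integrands at a point $s$. Both lie in $[0,2]$ and vanish unless $s+y_{b/2}<Z$. If they differ, then $t_w+y\le s+y_b\le t_u+y_b$, and one of two things happens.

- We have $t_w\ne\sigma_w$. By (F2), $y\le q$ and some delay out of $u$ is at most $y_b$.
- We have $t_v\le t_w+y<t_v^0$. Then $u$ reaches $v$ within time $y_b$ along at least two edges. So some delay out of $u$, and some delay into $v$ from another node, are both at most $y_b$.

Condition on the source and on the delays that neither leave $u$ nor enter $v$, which fixes $\kappa^\pm$. Condition also on $s+y_{b/2}<Z$. By (F1) and (F3), the two cases have probability at most $db\,1\{y\le q\}$ and $d^2b^2$. So (9) gives
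$$|g(w,y)|\le4W(b/2)\big(db\,1\{y\le q\}+d^2b^2\big).$$
The measure $\mu+\mu^*$ has mass at most $2dK$, of which at most $16d^2\gamma$ lies on $\{y\le q\}$. Since $b\le\gamma$, the integral in (10) has absolute value at most
$$32bW(b)\,(16+2K)\,d^3\gamma\le0.01\,bW(b).$$

*Step 3: the edge $(u,v)$ contributes much.* Suppose that the event defining $W(b)$ holds, that $X_{uv}\in(y_{b/2},y_b]$, and that all other delays out of $u$ exceed $y_b$. Then $(u,v)$ transmits and $\Phi^+(t_v)\ge1$. Therefore
$$E'[\Phi^+(t_v);\ (u,v)\text{ transmits}]\ge(1-d\gamma)\,bW(b)/2\ge0.49\,bW(b).$$

The corresponding term for $\Phi^-$ is at most
$$2E'\int1\{t_u+X_{uv}\in I(s),\ t_u+X_{uv}<Z\}\,\kappa^-(ds).$$
We split it according to whether $t_u\le\zeta+q$.

If $t_u\le\zeta+q$, we use that the indicator forces $X_{uv}\le y_b$ and $s+y_{b/2}<Z$. The measure $\kappa^-(ds)$ is $1\{s\le t_u\}$ times a measure determined by $\sigma$, and
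$$P(t_u\le\zeta+q\mid\sigma,\ t_u\ge s)\le P(t_u\le\zeta+q\mid\sigma)\le d\theta.$$
By (9), this part is at most $2b\,d\theta\,W(b/2)\le0.01\,bW(b)$.

If $t_u>\zeta+q$, the indicator forces $X_{uv}\le q'$ and $\zeta+q+X_{uv}<Z$. By the bound on the mass of $\kappa^-$, (1) and (4), this part is at most $4d\theta'W(\theta)\le0.1\,bW(b)$.

Thus (10) is at least $(0.49-0.01-0.1-0.01)\,bW(b)$, which proves (8). $\square$

We also need the Vapnik–Chervonenkis relative deviation inequality [Boucheron et al. 2005, Theorem 5.1]. Suppose that a class of events induces at most $M$ subsets on any $2m$ points, and draw $m$ independent samples from one distribution. With probability at least $1-\delta$, the count $N$ of every event in the class satisfies
$$|N-EN|\le2\sqrt{\max(N,EN)\log(8M/\delta)}.$$

*Proof of Theorem 2.* We bound the failure probability by $5\delta$. The theorem follows by running the algorithm with $\delta/5$.

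Replace $\Lambda$ by $\min(\Lambda,K)$. Under the natural coupling, this changes some delay with probability at most $mn^2e^{-K}=\delta$. It does not increase $\beta$ and it preserves decreasing hazard, so it does not increase $\Psi$. We may therefore assume that $\Lambda\le K$.

If $m'<2K/\gamma$, then $\ell>m'$ and $E_\ell$ is empty, so the output is correct. Assume otherwise.

*The cutoff.* For a source of out-degree $k\ge1$, the second hit time, conditioned to be finite, has distribution function $(1-\bar F^k)/(1-(1-\beta)^k)$. This lies between $F/\beta$ and $dF/\beta$, and so does its mixture $F_1$ over sources. Given $m'$, Chernoff bounds show that $d\gamma<F_1(\hat q)\le4d\gamma$, except with probability $2\delta$. Then $q\le\hat q$ and
$$\mu^*\{y\le\hat q\}\le d\Lambda(\hat q)\le8d^2\gamma.$$

*Uniform concentration.* Each event counted by $N_\phi$ or $D_\phi(w,y)$ is specified by one of at most $n^{d+4}$ choices of nodes, together with at most six thresholds on fixed functions of the cascade. So we may take $M=n^{d+4}(2m+1)^6$. Except with probability $\delta$, all these counts satisfy $|\sqrt N-\sqrt{EN}|\le2\sqrt\Gamma$.

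By Minkowski's inequality in $L^2(\mu)$, every $\mu$ of mass at most $dK$ then satisfies
$$\Big|\sqrt{\textstyle\int D_\phi\,d\mu}-\sqrt{\textstyle\int ED_\phi\,d\mu}\Big|\le2\sqrt{\Gamma dK}.$$
Hence replacing the counts by their means changes the left side of (6) by at most $\sqrt B$.

*False edges.* If $(u,v)\notin E$, then $\mu^*$ meets all the requirements of step 2 of the algorithm, so the pair is not reported.

*True edges.* Let $(u,v)\in E$ have $J>0$, and suppose that some $\mu$ meets the requirements. Then for every probe,
$$\Big|\sqrt{EN_\phi}-\sqrt{\textstyle\int ED_\phi\,d\mu}\Big|\le2\sqrt B.$$
By Minkowski's inequality again, the same holds for each of $\Phi^\pm$, with $\sqrt{8B}$ on the right. Now $|\sqrt a-\sqrt{a'}|\le\epsilon$ implies $|a-a'|\le2\epsilon\sqrt a+\epsilon^2$. So (7) and (8) give
$$m\,bW(b)/3\le64\sqrt{Bd\beta\,mW(b)}+16B.$$
Since $b\le\beta$, it follows that $mJ\le2mb^2W(b)/\beta\le3\cdot10^5dB$.

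Thus every edge with $mJ>\xi:=3\cdot10^5dB$ is reported. Apply Lemma 1 with $\xi=O(d^3K^2)$ and $\lambda=O(d^4K)$. $\square$

## 4. Networks that hide an edge

We now prove Theorem 3. In both constructions, the hidden edge wins its race when several consecutive delays are unusually short. The contagion then arrives at a time when another route could plausibly have delivered it.

### 4.1 The cube root

Let $k=\lfloor n/4\rfloor$. The network $G_0$ has a directed cycle $z_1,\dots,z_k$ and, for each $i$, the edges $(z_i,x_i)$, $(x_i,u_i)$ and $(x_i,v_i)$. Any remaining nodes are isolated. The network $G_i$ adds the edge $(u_i,v_i)$. The source is $z_1$.

Put $\eta=(\log k/(32m))^{1/3}<1/2$. Let the delay density $f$ equal $\eta$ on $[2,3]$ and $(1-\eta)/2$ on $[4,6]$.

**The edge transmits often.** In $G_i$, suppose that both delays on the path $x_i,u_i,v_i$ lie in $[2,3]$ and that the direct delay lies in $[4,6]$. By symmetry about $5$, the path wins with probability $1/2$. So $(u_i,v_i)$ transmits with probability at least $\eta^2(1-\eta)/2\ge\eta^2/4$. With probability $1-o(1)$, it transmits at least $m\eta^2/8\ge c\,m^{1/3}\log^{2/3}n$ times.

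**The edge is invisible.** Write $a=t_{u_i}-t_{x_i}$ and $t=t_{v_i}-t_{x_i}$. In both networks $t\in[2,3]\cup[4,6]$. The likelihood ratio of $G_i$ to $G_0$ for one cascade is
$$\bar F(t-a)+\bar F(t)\,f(t-a)/f(t). \tag{12}$$
It equals one unless $a\le3$ and $t\ge4$. That event has probability at most $\eta$, and on it the ratio lies in $[1-\eta,1+4\eta]$. So its second moment under $G_0$ is at most $1+16\eta^3$.

Under $G_0$, the $k$ ratios for the full sample are independent. Each has mean one and variance at most $e^{16\eta^3m}=\sqrt k$. Their average has variance at most $k^{-1/2}$. Hence the data from $G_0$ and from a uniformly chosen $G_i$ are within total variation distance $k^{-1/4}$.

A successful estimator would report some pair $(u_i,v_i)$ with probability at most $1/3$ in the first case, and at least $2/3-o(1)$ in the second. This is a contradiction.

**Uniform sources.** Suppose that $m\le n/10$, and condition on the sources. With probability $1-o(1)$, at least $m/5$ of them lie on the cycle, so the transmission count changes only by a constant factor. The variance bound applies to the indices $i$ for which $u_i$ is never a source. The expected fraction of other indices is at most $1/10$. So the total variation distance is at most $1/10+o(1)$, and the contradiction remains. This proves part 1. $\square$

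The same networks give the last row of Table I. For exponential delays with $\beta=1$, the edge transmits with probability $1/4$ and (12) has second moment $7/6$. With $m=\lceil\log n\rceil$, the argument rules out $\ell=m/8$.

### 4.2 The fourth root

Fix $\beta<1$ and put
$$k=\lceil8\beta^{-2}\log m\rceil,\qquad \omega=\frac1{8k},\qquad \eta=\frac{\sqrt\omega}{10\,m^{1/4}}.$$
For large $m$ we have $\eta\le\omega$. The network $G_0$ has a source $s$, a path $s,x,u$, and $k$ paths $s,w_i,v$. The network $G_1$ adds the edge $(u,v)$.

A delay is infinite with probability $1-\beta$. Otherwise it is uniform on one of three intervals:

| Type | Interval | Probability |
|---|---|---|
| short | $[20,21]$ | $\beta\eta$ |
| medium | $[27,31]$ | $\beta\omega$ |
| long | $[32,33]$ | $\beta(1-\eta-\omega)$ |

**The edge transmits often.** With probability at least $1/2$, none of the $2k$ edges at the nodes $w_i$ is short or medium. Those routes then take time at least $64$, while three short delays take at most $63$. So $(u,v)$ transmits with probability at least $(\beta\eta)^3/2$. With probability $1-o(1)$, it transmits at least $c_\beta m^{1/4}/\log^{3/2}m$ times.

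**The edge is invisible.** Let $\mathcal A$ be the observable event that $t_v\le66$ and some $t_{w_i}$ lies in $[32,33]$. It occurs whenever some path $s,w_i,v$ has two long delays. So in both networks it fails with probability at most $(1-\beta^2/4)^k\le m^{-2}$.

On $\mathcal A$, the likelihood ratio of $G_1$ to $G_0$ is
$$\bar F(t_v-t_u)+f(t_v-t_u)/h,$$
where $h$ is the total hazard rate that the nodes $w_i$ exert at time $t_v$.

The ratio equals one unless both delays on $s,x,u$ are short, since otherwise $t_v-t_u\le19$. If both are short, then $t_v-t_u\le26$, so the first term is at least $1-\eta$. The numerator of the second term is at most $\beta\eta$, and it vanishes unless $t_v\in[60,63]$. In that range some $t_v-t_{w_i}$ lies in $[27,31]$, so $h\ge\beta\omega/4$. The ratio is therefore within $4\eta/\omega$ of one.

The squared Hellinger distance for one cascade is thus at most $16\eta^4/\omega^2+2m^{-2}\le0.002/m$ for large $m$. It is subadditive over independent cascades, and its square root bounds total variation. So the two samples are within total variation distance $0.05$, and we conclude as before. This proves part 2. $\square$

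Since $d=k+1=O_\beta(\log m)$ here, the example also shows that any bound on $\ell$ that does not depend on $m$ must grow exponentially with $d$.

## 5. Further related work

Problem 1 is built on the sets $E_\ell$ of Gomez-Rodriguez et al. [2010]. To our knowledge it has not been studied before, and the exponents $1/3$ and $1/4$ are new.

The closest guarantees count the cascades needed for exact recovery. Netrapalli and Sanghavi [2012] obtain bounds of order $d^2\log n$ in discrete time, under correlation decay. Daneshmand et al. [2014] obtain $O(d^3\log n)$ for parametric continuous-time models, under incoherence and eigenvalue conditions on the Hessian of the likelihood. Park and Honorio [2016] prove lower bounds of order $d\log n$. Those upper bounds have a better dependence on $d$ than ours, and come with faster algorithms. Ours need none of their conditions and are uniform over incubation laws. For example, by Theorem 1, every edge that transmits with probability $p$ is found from $\mathrm{poly}(d)\,p^{-3/2}\log n$ cascades, and Section 4.1 shows that the exponent $3/2$ is optimal.

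Abrahao et al. [2013] recover a connected undirected network from $O(d^9\log^2d\log n)$ cascades, for exponential delays and $\beta=1$. In that setting, memorylessness shows that each edge transmits in one of its two directions with probability at least $1/d$. So Theorem 1 gives $O(d^8\log n)$ cascades as a special case.

Several of our tools come from earlier work. The first-edge rule is due to Abrahao et al. The likelihood in Algorithm 1 is that of Gomez-Rodriguez et al. [2011]. The Hellinger and mixture arguments are standard [Tsybakov 2009]. Algorithm 2 fits an additive hazard model in the sense of Aalen [1989]. The function $\Phi$ combines inverse probability weighting with a martingale residual, and Christgau et al. [2023] use related residuals to test local independence, given sufficiently accurate preliminary estimates.

Unknown incubation laws have been considered by Kenah [2011], who estimates the law when the possible contacts are known, and by Du et al. [2012], who learn networks with kernel expansions. Mossel and Sridhar [2024] and Dreveton et al. [2026] study other forms of partial recovery, namely of high-degree nodes and of a planted dense subgraph.

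## 6. Conclusions

We have determined how often an edge of a diffusion network can transmit without being detectable. For bounded degree the worst case is $\Theta(m^{1/3}\log^{2/3}n)$ transmissions. For a fixed $\beta<1$ and logarithmic degree, the exponent of $m$ is $1/4$. Knowing the incubation law changes neither exponent. The two laws on which NetInf was tested have decreasing hazard and need only logarithmically many transmissions, so the insensitivity to the incubation model seen in those experiments does not extend to all laws.

Some assumption on the delays is necessary. Suppose that a source infects $u$ and $u'$ after the same constant delay. Then no data can show which of them is the parent of a further node $v$. A common continuous law excludes this case.

We have not optimized the powers of $d$ or the logarithms in Theorem 2. Algorithm 1 takes time exponential in $d$, and we claim no running time for Algorithm 2. It remains open whether the same thresholds can be reached in time polynomial in $n$, $m$ and $d$.
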